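# Small Subgraph Statistics Suffice When Network Structure Cannot Be Recovered

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Lafferty showed that three-node subgraph frequencies can detect communities too weak for known algorithms to find. We prove a converse for all network models with independent latent node labels, with no condition on symmetry, sparsity or signal strength. Either a polynomial-size circuit recovers a function of the labels almost perfectly from a graph on $n^{1+\epsilon}$ nodes, or the graph on $n$ nodes is computationally indistinguishable from the output of an explicit generator whose only input is the frequencies of subgraphs of bounded size. In the second case, local statistics are optimal among efficient estimators, and the generators give the most powerful efficient test between any two such models. If the edge probabilities are of the same order, the advantage of every efficient test is controlled by a single linear combination of subgraph frequencies. This derives the low-degree prediction from the hardness of recovery, including for tests between two structured models.

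## 1. Introduction

In many random network models, structure can be detected long before it can be located. Examples include latent geometry (Bubeck et al., 2016), planted colorings (Kothari et al., 2023) and planted dense cycles (Mao et al., 2023). In each case the test that works in the gap counts a very small subgraph.

For community structure this phenomenon was found by Gao and Lafferty (2017), following the empirical study of Ugander et al. (2013). Consider $k$ communities, with connection probability $a$ within communities and $b$ between them. Their Erdős–Zuckerberg (EZ) test compares the frequencies of edges, vees and triangles, and is consistent in sparse graphs once

$$\rho=\frac{n(a-b)^2}{k^{4/3}(a+b)}\longrightarrow\infty. \tag{1.1}$$

In their regime, the known efficient clustering algorithms need $k^2$ in place of $k^{4/3}$. Their motivating question was how much of the global structure of a network can be inferred from its local statistics.

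We show that local statistics capture everything an efficient procedure can infer, unless the latent structure can itself be recovered. Call a model *concealed* if no efficient algorithm, given a graph on $n^{1+\epsilon}$ nodes, explains more than 99% of the variance of any function of a few node labels. For a symmetric block model this follows from the hardness of exact recovery. We prove three results for concealed models on $n$ nodes, each up to an error $n^{-\gamma}$, where $\gamma$ is any constant.

1. A sum of functions of bounded-size subgraphs estimates any function of a few labels as accurately as any efficient estimator.
2. The network can be simulated from its bounded-size subgraph frequencies alone. Thus two concealed models with the same frequencies are indistinguishable, however different their global structures are.
3. For two models with comparable edge probabilities, the advantage of any efficient test is at most a constant times the largest standardized difference in a linear combination of subgraph frequencies.

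The proofs use no knowledge of the recovery threshold of the model. We decompose an arbitrary statistic according to the sets of nodes on which it depends. Running the statistic on many subgraphs of a larger network estimates each component, with an error governed by the components of higher order. A component that is large relative to this error has been recovered, so it cannot depend much on the hidden labels. It is then close to a function of a small observed subgraph, and regression removes it.

In related work, the low-degree conjecture (Hopkins, 2018) predicts that low-degree polynomials are optimal among efficient tests. It has counterexamples in general (Buhai et al., 2025). Lower bounds against polynomials have been developed for estimation (Schramm and Wein, 2022; Sohn and Wein, 2025), for many communities (Chin et al., 2025; Carpentier et al., 2025), and for testing one planted model against another (Rush et al., 2023). Ding et al. (2025) and Li (2026) derive hardness of recovery from versions of the conjecture. Our implication goes the other way.

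The closest results are those of Nagda and Raghavendra (2025), which build on Hirahara and Shimizu (2024), and of Nagda and Wein (2026), which build on Moitra and Wein (2025). They prove that low-degree tests are optimal for planted clique, the spiked Wigner model and related problems. We borrow their idea of subtracting the low-degree part of an algorithm and damping the remainder by resampling. Their hypothesis is that *detection* is hard, and their applications have null distributions with independent entries. Ours concerns only recovery, so it applies inside a gap between detection and recovery, and both hypotheses may be structured.

Section 2 states the results and Section 3 gives examples. The proofs of the theorems are in the appendix.

## 2. Local Statistics in Latent Variable Models

A *model* consists of a distribution $\pi$ on a finite set of labels and a symmetric matrix $B$ with entries in $[0,1]$. Nodes receive independent labels $Z_i\sim\pi$. Given the labels, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\theta_{ij}=B(Z_i,Z_j)$. Let $P_\ell$ be the law of the graph on $\ell$ nodes. For fixed $\ell$, this is the list of population frequencies of $\ell$-node subgraphs. The model is *symmetric* if $\pi$ is uniform and $B$ has one value on the diagonal and one off it.

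The model may depend arbitrarily on $n$. We require only that its parameters be rational, with a common denominator of polynomially many bits. Exponentially many labels are allowed, so discretized graphons and geometric graphs are included.

A statistic is *efficient* if it is the integer output of a Boolean circuit of size polynomial in $n$, divided by a fixed integer of polynomially many bits. A test is a statistic with values in $[0,1]$. Randomized tests are covered by conditioning on their coins. All bounds are asserted for large $n$, uniformly over circuits of any given polynomial size. The letter $C$ denotes constants that depend on neither $n$ nor the circuit.

Fix $\epsilon>0$ and put $N=\lceil n^{1+\epsilon}\rceil$.

**Definition.** Draw a graph on $N$ nodes and erase the entries $A_{ij}$ with $i,j\le r$. The model is *concealed* if, for every fixed $r$,

$$\mathbb E\big((g-\psi)^2\mid\mathcal E\big)\ \ge\ \tfrac1{100}\operatorname{Var}(\psi\mid\mathcal E) \tag{2.1}$$

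for every efficient statistic $g$ of the remaining entries, every function $\psi(Z_1,\dots,Z_r)$, and every event $\mathcal E$ of positive probability determined by the erased entries.

For block models, a failure of (2.1) gives a clustering algorithm.

**Proposition 2.1.** *Suppose that $\min_h\pi_h\ge 1/N$ and the model is not concealed. Then there are polynomial-size circuits that take a graph on $N\lceil\log^2 n\rceil$ nodes and return a set containing all of one community and none of another, with probability tending to one along a subsequence. If the model is symmetric or has two labels, they recover the partition exactly.*

*Proof.* Let $r,g,\psi,\mathcal E$ violate (2.1) for infinitely many $n$. For a label vector $z$ of length $r$, let $e(z)$ be the mean squared error of $g$ given $(Z_1,\dots,Z_r)=z$. Conditioning further on $\mathcal E$ does not change it. Averaging over independent $z,z'$ drawn from the law given $\mathcal E$ shows that some pair satisfies

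$$(\psi(z)-\psi(z'))^2>100\,(e(z)+e(z')).$$

Threshold $g$ halfway between $\psi(z)$ and $\psi(z')$, and let $\alpha(\cdot)$ be the acceptance probability as a function of the $r$ labels. Markov's inequality gives $|\alpha(z)-\alpha(z')|>0.96$.

Put $\beta=1/(10r)$. For each ordered $r$-tuple of distinct nodes, run this test with $\lceil\log^2n\rceil$ disjoint groups of $N-r$ other nodes. The outcomes are independent given the labels of the tuple. With probability $1-o(1)$, their average $\hat\alpha$ is within $\beta$ of $\alpha$ for every tuple, and every community has more than $r$ nodes.

Let $d(h,h')$ be the largest absolute change in $\alpha$ caused by changing one coordinate from $h$ to $h'$. Let $\hat d(i,j)$ be the largest absolute change in $\hat\alpha$ caused by replacing node $i$ with node $j$, and set $\hat d(i,i)=0$. Then $|\hat d(i,j)-d(Z_i,Z_j)|\le2\beta$. Changing $z$ to $z'$ one coordinate at a time shows that $\max d>8\beta$.

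A pair $(i,j)$ maximizing $\hat d$ therefore has $d(Z_i,Z_j)>4\beta$. The set $\{l:\hat d(i,l)\le2\beta\}$ contains the community of $i$ and misses that of $j$. In a symmetric or two-label model, $d(h,h')$ is the same for all $h\ne h'$, so $\hat d(i,j)\le2\beta$ exactly when $Z_i=Z_j$. ∎

### 2.1. Estimation by local statistics

Let $O$ be a set of pairs of nodes in $[n]$, and suppose that the entries $A^O=(A_e)_{e\in O}$ are observed. Let $\mathcal L_D(O)$ be the span of the monomials $\prod_{e\in H}A_e$, where $H\subseteq O$ touches at most $D$ nodes. We call these statistics *$D$-local*, and write $\mathcal L_D$ when all pairs are observed. Norms and inner products are those of $L^2$ under the model on $n$ nodes.

**Theorem 2.2.** *Let the model be concealed, and fix $r\le D$. Let $\psi$ be any function of the labels and the induced subgraph of $r$ nodes, and let $m$ be its least squares projection on $\mathcal L_D(O)$. Put $\eta=Cn^{-\epsilon(D+1-r)/2}$. Every efficient statistic $f$ of $A^O$ satisfies*

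$$|\langle\psi-m,f\rangle|\le\eta\,\|\psi\|\min_{u\in\mathcal L_D(O)}\|f-u\|. \tag{2.2}$$

*Consequently,*

$$\|\psi-f\|^2\ \ge\ \|\psi-m\|^2-\eta^2\|\psi\|^2, \tag{2.3}$$

*and if $\|\psi-f\|\le\|\psi-m\|$, then $\|f-m\|\le2\eta\|\psi\|$.*

The hypothesis rules out only nearly perfect estimation. The conclusion identifies the best efficient estimator and its risk to any polynomial accuracy. In particular, the low-degree mean squared error of Schramm and Wein (2022), at a large constant degree, agrees to this accuracy with the best efficient one.

### 2.2. Generating a network from its subgraph frequencies

Order the pairs of nodes lexicographically, and let $O_e$ be the set of pairs preceding $e$. Fix $D\ge2$. Let $m_e$ be the least squares projection of $A_e$ on $\mathcal L_D(O_e)$, taking the coefficient vector of least Euclidean norm if there is a choice.

Let $\bar m_e$ be $m_e$ truncated to an interval $I\subseteq[0,1]$ that contains all entries of $B$ and has rational endpoints of polynomial length. The choice $I=[0,1]$ is always allowed. Define a law $Q$ on graphs by drawing the entries in order:

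$$A_e\mid A^{O_e}\ \sim\ \mathrm{Bernoulli}(\bar m_e). \tag{2.4}$$

The normal equations for $m_e$ involve only $P_{2D}$. Given these finitely many numbers, one can sample from $Q$ and evaluate its likelihood in polynomial time. The law has no latent variables. For $D=3$ the regressors include the current degrees and the number of common neighbors, so (2.4) is a process of preferential attachment and triadic closure.

**Theorem 2.3.** *If the model is concealed, then every efficient test $f$ satisfies*

$$|\mathbb E_{P_n}f-\mathbb E_Qf|\le Cn^{2-\epsilon(D-1)/2}.$$

Thus subgraphs with $O((1+\gamma)/\epsilon)$ nodes give an error of at most $n^{-\gamma}$. In what follows, primes refer to a second model.

**Corollary 2.4.** *Consider two concealed models, and let $D>1+2(\gamma+2)/\epsilon$.*

1. *If $P_{2D}=P'_{2D}$, then $|\mathbb Ef-\mathbb E'f|\le n^{-\gamma}$ for every efficient test $f$.*
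2. *For a fixed rational $t>0$, the test $f^*=\mathbf 1\{Q'(A)>tQ(A)\}$ is efficient, and every efficient test with $\mathbb Ef\le\mathbb Ef^*$ has $\mathbb E'f\le\mathbb E'f^*+n^{-\gamma}$.*

*Proof.* Take $I=[0,1]$. In the first case $Q=Q'$. In the second, $f^*$ maximizes $\mathbb E_{Q'}f-t\,\mathbb E_Qf$ over all tests. Apply Theorem 2.3 to $f$ and $f^*$ under both models. ∎

The first statement says that small subgraph frequencies are a complete invariant for efficient observers. The second is a Neyman–Pearson lemma for efficient tests between any two concealed models.

### 2.3. Power of subgraph tests

We next compare models whose frequencies agree only approximately. As in the condition $a\asymp b$ of Gao and Lafferty, assume that for some constant $c>0$ and some $p\ge1/n$,

$$\text{all entries of $B$ and $B'$ lie between } cp \text{ and }\min(p/c,\,1-c). \tag{2.5}$$

Define

$$\Delta_D=\sup_u\frac{|\mathbb Eu-\mathbb E'u|}{\operatorname{sd}(u)+\operatorname{sd}'(u)}, \tag{2.6}$$

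where $u$ ranges over nonconstant linear combinations of the empirical frequencies of $D$-node subgraphs in a graph on $n$ nodes. The supremum over nonconstant $u\in\mathcal L_D$ is the same, since averaging over node permutations preserves means and does not increase variances. This is the ratio used to define weak separation in the low-degree literature (Bandeira et al., 2022).

**Theorem 2.5.** *For every $\gamma>0$ there is a $D$, depending only on $\epsilon$ and $\gamma$, such that for any two concealed models satisfying (2.5) and every efficient test $f$,*

$$|\mathbb Ef-\mathbb E'f|\le C\Delta_D+n^{-\gamma}.$$

*Conversely, if $\ell\ge n$ and $\Delta_D^2\,\ell/n\to\infty$, then thresholding a linear combination of $D$-node subgraph frequencies tests $P_\ell$ against $P'_\ell$ with vanishing errors.*

So if any efficient test has a constant advantage on $n$ nodes, a subgraph test is consistent on any number of nodes $\ell\gg n$.

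The proof also gives

$$\Delta_D\le n^{D^2+D+1}\,\mathrm{TV}(P_D,P_D'). \tag{2.7}$$

Among concealed models satisfying (2.5), the first $O(\log n)$ bits of the subgraph frequencies therefore determine the acceptance probability of every efficient test up to $n^{-\gamma}$. This holds regardless of how many parameters the model has.

## 3. Examples

### 3.1. The EZ test

If the second model is Erdős–Rényi with density $p$, it has one label and is trivially concealed. By the Cauchy–Schwarz inequality,

$$\Delta_D^2\le\sum_H\Big(\mathbb E\prod_{e\in H}\frac{A_e-p}{\sqrt{p(1-p)}}\Big)^2, \tag{3.1}$$

where $H$ ranges over nonempty edge sets touching at most $D$ nodes. These are the signed subgraph densities studied by Bangachev and Bresler (2025). Theorem 2.5 turns bounds on them into bounds for all efficient tests.

As an illustration, take the degree-corrected model of Gao and Lafferty. Its edge probabilities are $W_iW_ja$ and $W_iW_jb$, with independent weights $W_i$. Assume that $0\le W_i\le w$ for a fixed integer $w$, that $2\le k\le n$, and that $n^{-1}\ll a\asymp b=o(1)$. Under the null hypothesis, $a$ and $b$ are both replaced by $(a+(k-1)b)/k$.

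**Corollary 3.1.** *Suppose that exact recovery, in the sense of Proposition 2.1, is impossible for polynomial-size circuits in the symmetric model with parameters $(k,w^2a,w^2b)$. Then the power of any efficient test exceeds its size by at most $C\rho^{3/2}+n^{-\gamma}$, with $\rho$ as in (1.1).*

*Proof.* Retaining each edge with probability $W_iW_j/w^2$ maps this symmetric model to the alternative. It maps the Erdős–Rényi model of the same density $p$ to the null. After conditioning on the weights and the coins, it suffices by Proposition 2.1 and Theorem 2.5 to bound (3.1) for the symmetric model. We may assume $\rho\le1$.

Put $\mu=w^2(a-b)/\sqrt{p(1-p)}=o(1)$ and $\xi_{ij}=\mathbf 1\{Z_i=Z_j\}-1/k$. The expectation in (3.1) is $\mu^{|H|}\,\mathbb E\prod_{e\in H}\xi_e$. It factors over components and vanishes if $H$ has a node of degree one.

A connected $H$ with $v$ nodes and no such node has $|H|\ge v\ge3$. Integrating along a spanning tree bounds its expectation in absolute value by $|\mu|^v(2/k)^{v-1}$. Connected graphs therefore contribute at most

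$$Ck^2\sum_{v=3}^D(n\mu^2/k^2)^v\le C\rho^3,$$

and the whole sum is at most $e^{C\rho^3}-1$. ∎

For $\rho\le1$ and $n^{2\epsilon}\le k\le n^{1/2-\epsilon}$, the recovery problem in the hypothesis lies a polynomial factor below the Kesten–Stigum threshold. The hypothesis is then a weak form, for growing $k$, of the conjecture of Decelle et al. (2011), and it is supported by Chin et al. (2025). Under it, no efficient test improves the exponent $4/3$.

### 3.2. Unrestricted computation

The proofs remain valid if every statistic is called efficient, and they then give results with no complexity assumption. Suppose that (2.1) holds for all estimators. Theorem 2.3 gives $\mathrm{TV}(P_n,Q)\le n^{-\gamma}$ for large $D$. For two such models satisfying (2.5), Theorem 2.5 gives

$$\mathrm{TV}(P_n,P_n')\le C\Delta_D+n^{-\gamma}.$$

When the labels are statistically unrecoverable, the total variation distance itself is controlled by subgraphs of bounded size.

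### 3.3. A model that is not concealed

Let the labels be uniform on $\mathbb F_2^d$, with $d=\lfloor\sqrt n\rfloor$, and let $A_{ij}$ be the inner product of $Z_i$ and $Z_j$. A polynomial of degree exactly two over $\mathbb F_2$ has bias at most $1/2$. Hence $|\mathbb E\prod_{e\in H}(-1)^{A_e}|\le2^{-d}$ for every nonempty $H$.

For fixed $D$, the law $Q$ is therefore within $o(1)$ of $G(n,1/2)$. Yet every off-diagonal block of $A$ has rank at most $d$ over $\mathbb F_2$, which Gaussian elimination detects. The hypothesis of Theorem 2.3 cannot be dropped.

## 4. Summary

In any latent variable network model, an efficient procedure that sees more than the small subgraph frequencies can be converted into one that recovers latent structure. The conversion is unconditional. Its use as a computational lower bound for a particular model requires that recovery be hard, which we do not prove.

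There are three further limitations. The conversion is nonuniform, since regression coefficients are built into the circuits. It costs a factor $n^\epsilon$ in the number of nodes, so it does not describe the immediate neighborhood of a recovery threshold. Finally, Theorem 2.5 needs comparable edge probabilities, although Theorems 2.2 and 2.3 do not.

## Appendix A. Proofs

We use the decomposition of Hoeffding (1948), in a form for random graphs that goes back to Janson and Nowicki (1991). For $S\subseteq[n]$, let $\mathcal F_S$ be generated by the labels of $S$ and the entries of $A$ inside $S$. Write $\mathbb E_S$ for conditional expectation given $\mathcal F_S$.

Since $\mathcal F_S$ and $\mathcal F_T$ are independent given $\mathcal F_{S\cap T}$, we have $\mathbb E_S\mathbb E_T=\mathbb E_{S\cap T}$. The maps

$$f\mapsto f_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E_Tf$$

are therefore mutually orthogonal projections that sum to the identity. The range for $S$ consists of the $\mathcal F_S$-measurable functions annihilated by $\mathbb E_T$ for all $T\subsetneq S$. An $\mathcal F_S$-measurable function has components only on subsets of $S$.

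Fix $D$, and put $R=\lfloor n^\epsilon\rfloor-1$. Define

$$f^{\le v}=\sum_{|S|\le v}f_S,\qquad x_j(f)=\sum_{|S|=j}\|f_S\|^2\quad(j\le D),\qquad x_{D+1}(f)=\sum_{|S|>D}\|f_S\|^2.$$

Let $A_S^O$ denote the observed entries inside $S$. If $f$ is a function of $A^O$, then $f_S$ depends only on $A^O_S$ and the labels of $S$. This is because, given the labels of $T$, the entries inside $T$ are independent of all other variables.

Whenever we project an efficient statistic, or one of its components, the normal equations have polynomial size and rational entries of polynomial length. By Cramer's rule, the resulting local statistics are efficient.

### A.1. Proofs of Main Results

We need three lemmas, which are proved in Section A.2. Concealment enters only through the first.

**Lemma A.1.** *If the model is concealed, $f$ is an efficient statistic of $A^O$, and $j\le D$, then*

$$\sum_{|S|=j}\big\|f_S-\mathbb E(f_S\mid A_S^O)\big\|^2\le C\sum_{l=j+1}^{D+1}R^{j-l}x_l(f)+\frac CR\sum_{l=0}^{j}x_l(f).$$

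**Lemma A.2.** *If $f$ is an efficient statistic of $A^O$ and $v\le D$, there is an efficient $q\in\mathcal L_v(O)$ such that $s=f-q$ satisfies $\mathbb E(s_S\mid A_S^O)=0$ whenever $|S|\le v$.*

**Lemma A.3.** *Assume (2.5).*

1. *Every $u\in\mathcal L_D$ satisfies $\max|u|\le n^{D^2}\|u\|$.*
2. *There is a constant $c_0>0$ such that, if both models are concealed and $\Delta_D\le c_0$, then $C^{-1}\|u\|\le\|u\|'\le C\|u\|$ for every efficient $u\in\mathcal L_D$.*

**Proof of Theorem 2.2.** Let $h$ be $f$ minus its projection on $\mathcal L_D(O)$. Then $h$ is efficient and $\langle\psi-m,f\rangle=\langle\psi,h\rangle$. Write $y_l=R^{-l}x_l$ for $0\le l\le D+1$.

Fix $v\le D$, and write $h=q+s$ as in Lemma A.2. Since $q$ has no components above level $v$, we have $y_l(s)=y_l(h)$ for $l>v$. Put

$$Y_0=\sum_{l\le v}y_l(s),\qquad Y_1=\sum_{l>v}y_l(h).$$

For $j\le v$, the left side of Lemma A.1 applied to $s$ is $x_j(s)$. Dividing by $R^j$ gives

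$$y_j(s)\le C\sum_{l>j}y_l(s)+CY_0/R.$$

Using this for $j=v,v-1,\dots,0$ in turn gives $Y_0\le C(Y_1+Y_0/R)$. As $R\to\infty$, it follows that $Y_0\le CY_1$.

Since $h$ is orthogonal to $q$,

$$0=\langle h,q\rangle=\langle h^{\le v},\,h^{\le v}-s^{\le v}\rangle,$$

and so $\|h^{\le v}\|\le\|s^{\le v}\|$. Therefore $x_v(h)\le\|s^{\le v}\|^2\le R^vY_0$. We have shown that

$$y_v(h)\le C\sum_{l>v}y_l(h)\qquad\text{for every }v\le D.$$

A second downward induction gives $y_v(h)\le Cy_{D+1}(h)\le CR^{-D-1}\|h\|^2$. Hence

$$\|h^{\le r}\|^2\le CR^{r-D-1}\|h\|^2.$$

As $\psi=\psi^{\le r}$, this proves (2.2).

Finally, $m$ is orthogonal to $\psi-m$, so taking $u=m$ in (2.2) gives

$$\|\psi-f\|^2\ge\|\psi-m\|^2-2\eta\|\psi\|\,\|f-m\|+\|f-m\|^2.$$

Both remaining claims follow. ∎

**Proof of Theorem 2.3.** We apply Theorem 2.2 with $\psi=A_e$, $r=2$ and $O=O_e$, so that $\eta=Cn^{-\epsilon(D-1)/2}$. Every function $u$ of the earlier entries satisfies

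$$\|A_e-u\|^2=\|A_e-\theta_e\|^2+\|\theta_e-u\|^2.$$

Since $\theta_e\in I$, the efficient statistic $\bar m_e$ predicts $A_e$ at least as well as $m_e$ does. Hence

$$\|\bar m_e-m_e\|\le2\eta. \tag{A.1}$$

We now use the hybrid argument of Yao (1982). Let $F_e$ be the expected value of $f$ when the entries up to and including $e$ are given and the later ones are drawn by (2.4). Let $g_e$ be the difference between its values at $A_e=1$ and $A_e=0$.

Averaging $F_e$ over $A_e\sim\mathrm{Bernoulli}(\bar m_e)$ gives the corresponding function for the preceding pair, or $\mathbb E_Qf$ if $e$ is the first pair. Telescoping gives

$$\mathbb E_{P_n}f-\mathbb E_Qf=\sum_e\langle A_e-\bar m_e,\,g_e\rangle.$$

Up to a rounding error of $2^{-n}$, the function $g_e$ is an average, over the coins of the generator, of efficient statistics of $A^{O_e}$ bounded by one. By (2.2) and (A.1), each summand is at most $3\eta+2^{-n}$ in absolute value. There are fewer than $n^2$ summands. ∎

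**Proof of Theorem 2.5.** Put $\zeta=n^{-\gamma-1}$ and $\eta_i=n^{-\epsilon(D_i-1)/2}$ for $i=0,1$. Choose $D_0\ge2$ so that $n^5\eta_0\le\zeta^2$. Put $M=2n^{D_0^2+1}$, and choose $D_1\ge D_0$ so that $n^4M^2\eta_1\le\zeta^2$. Let $D=D_0+D_1$.

We may assume $\Delta_D\le c_0$, since otherwise the bound is trivial. Bars denote truncation to the smallest interval containing the entries of both $B$ and $B'$.

Let $m_e$ and $m'_e$ be the $D_0$-local regressions of $A_e$ on the earlier entries under the two models. Let $m_e^+$ be the $D_1$-local regression under the first model. Define

$$d_e=m_e'-m_e,\qquad w_e=\frac{d_e(A_e-m_e^+)}p,\qquad\Lambda=\sum_ew_e,\qquad K=\frac1p\sum_e\mathbb E'd_e^2.$$

The statistic $\Lambda$ is efficient and $D$-local. The first part of Lemma A.3, applied to each model, gives $|d_e|/p\le M$. We bound $K$ by comparing the means of $\Lambda$ with its variance.

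*The means.* Since $d_e\in\mathcal L_{D_0}(O_e)$, the normal equations give $\mathbb E\Lambda=0$ and

$$\mathbb E'\Lambda=K+\frac1p\sum_e\mathbb E'\big[d_e(m_e-m_e^+)\big].$$

The statistic $m_e^+$ is efficient and predicts at least as well as $m_e$, so $\|m_e-m_e^+\|\le C\eta_0$ by Theorem 2.2. Lemma A.3 gives the same bound under the second model. Using the Cauchy–Schwarz inequality and $p\ge1/n$,

$$\mathbb E'\Lambda\ge K-Cn^{3/2}\eta_0\sqrt K\ge K-C\zeta\sqrt K.$$

*The variance.* If $e'$ precedes $e$, then $d_ew_{e'}/p$ is an efficient statistic of $A^{O_e}$. Its norm is at most $M^2$, because $\|A_{e'}-m_{e'}^+\|\le1$. Thus (2.2) gives $|\mathbb E\,w_ew_{e'}|\le C\eta_1M^2$.

Given the labels and the earlier entries, $(A_e-\bar m_e^+)^2$ has mean at most $Cp$. Together with (A.1), this gives

$$\|w_e\|^2\le C\|d_e\|^2/p+CM^2\eta_1^2.$$

Summing, and using Lemma A.3 for $d_e$, we obtain $\|\Lambda\|^2\le C(K+\zeta^2)$. By Lemma A.3 again, the same bound holds under the second model.

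The definition of $\Delta_D$ now yields $K-C\zeta\sqrt K\le C\Delta_D(\sqrt K+\zeta)$, and therefore

$$\sqrt K\le C(\Delta_D+\zeta). \tag{A.2}$$

*The generators.* Let $Q$ and $Q'$ be the generators of order $D_0$. The chain rule for relative entropy and (2.5) give

$$\mathrm{KL}(Q'\,\|\,Q)\le\frac Cp\sum_e\mathbb E_{Q'}(\bar m_e'-\bar m_e)^2.$$

Each squared difference is an efficient test and is at most $d_e^2$. By Theorem 2.3, the right side is at most $CK+Cn^5\eta_0$. Pinsker's inequality and (A.2) give $\mathrm{TV}(Q,Q')\le C(\Delta_D+\zeta)$. Applying Theorem 2.3 to $f$ under both models proves the stated bound.

*The converse.* Take $u$ attaining at least half the supremum in (2.6). The same linear combination of frequencies on $\ell$ nodes has the same mean. It is an average, over node permutations, of means of $\lfloor\ell/n\rfloor$ independent copies of $u$. Its variance under either model is therefore at most that of $u$ divided by $\lfloor\ell/n\rfloor$. Chebyshev's inequality completes the proof.

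For (2.7), normalize $u$ so that $\mathbb Eu=0$ and $\|u\|=1$. Its $O(n^D)$ monomial coefficients are finite differences of bounded order, so each is $O(n^{D^2})$ by Lemma A.3. The two means of each monomial differ by at most $\mathrm{TV}(P_D,P'_D)$. ∎

### A.2. Proofs of Auxiliary Results

**Proof of Lemma A.1.** The left side vanishes for $j=0$, so fix $S$ with $|S|=j\ge1$. Since $n(R+1)\le N$, we can index part of a graph on $N$ nodes by $[n]\times\{0,1,\dots,R\}$. Call the nodes $(i,0)$, $i\in S$, the roots. Let $\psi$ be $f_S$ evaluated on the roots. We construct an efficient estimator of $\psi$.

For $\tau\in\{1,\dots,R\}^n$ and $T\subseteq S$, select the node $(i,0)$ for $i\in T$ and the node $(i,\tau_i)$ for $i\notin T$. The selected nodes form a copy of the model on $n$ nodes. Write $f[\tau,T]$ for the value of $f$ on this copy, and put

$$g_\tau=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f[\tau,T].$$

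Substitute $f=\sum_Vf_V$. If some $i\in S$ is not in $V$, then for each $T\not\ni i$ the terms of $f_V$ for $T$ and $T\cup\{i\}$ cancel. The term with $V=T=S$ is $\psi$. Hence

$$g_\tau-\psi=\sum_{\substack{T\subseteq S\subseteq V\\ T\ne V}}(-1)^{|S\setminus T|}f_V[\tau,T].$$

In the Hoeffding decomposition of the large graph, $f_V[\tau,T]$ belongs to the node set

$$(T\times\{0\})\cup\{(i,\tau_i):i\in V\setminus T\}.$$

So $f_V[\tau,T]$ and $f_{V'}[\tau',T']$ are orthogonal unless $V=V'$, $T=T'$, and $\tau$ agrees with $\tau'$ on $V\setminus T$. In that case they are equal.

Let $g$ be the average of $g_\tau$ over $J=n^DR^{D+1}$ independent uniform choices of $\tau$. Averaged over these choices,

$$
\begin{aligned}
\|g-\psi\|^2&\le\sum_{\substack{T\subseteq S\subseteq V\\ T\ne V}}\Big(R^{-|V\setminus T|}+\frac1J\Big)\|f_V\|^2\\
&\le2^j\Big(\frac{\|f_S\|^2}R+\sum_{V\supsetneq S}R^{j-|V|}\|f_V\|^2+\frac{\|f\|^2}J\Big).
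\end{aligned}\tag{A.3}
$$

Fix choices for which this bound holds. Then $g$ is efficient.

Both $g$ and $\psi$ depend on the entries between roots only through the copy of $A_S^O$ on the roots. Condition on its value, and call this event $\mathcal E$. Then $\psi$ becomes a function of the root labels, and $g$ becomes an efficient statistic of the graph with the entries between roots erased. Applying (2.1) and averaging over $\mathcal E$ gives

$$\big\|f_S-\mathbb E(f_S\mid A_S^O)\big\|^2\le100\,\|g-\psi\|^2.$$

Now sum (A.3) over $|S|=j$. A set $V$ of size $l>j$ receives weight $\binom ljR^{j-l}$. This is nonincreasing in $l$ once $R\ge D+1$, so every $l>D$ has weight at most $CR^{j-D-1}$. The terms involving $J$ contribute at most $CR^{-D-1}\sum_lx_l(f)$, which is covered by the stated bound. ∎

**Proof of Lemma A.2.** Start with $s=f$, and treat the sets $S$ with $|S|\le v$ in order of decreasing size. For a given $S$, choose a function $u$ of $A_S^O$ that minimizes $\|s_S-u_S\|$, and replace $s$ by $s-u$.

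The new component satisfies

$$\langle s_S,u'\rangle=\langle s_S,u'_S\rangle=0$$

for every function $u'$ of $A_S^O$. That is, $\mathbb E(s_S\mid A^O_S)=0$.

The replacement changes only components indexed by subsets of $S$, so it preserves the conditions already obtained. Sets of equal size do not affect one another. The construction thus consists of at most $D+1$ rounds of polynomially many least squares problems. The sum $q$ of the subtracted functions is efficient and lies in $\mathcal L_v(O)$. ∎

**Proof of Lemma A.3.** Throughout, $G$ and $H$ range over edge sets touching at most $D$ nodes, including the empty set. Put $\sigma_e^2=\theta_e(1-\theta_e)$, which is of order $p$ by (2.5). Given the labels, the functions

$$\phi_G=\prod_{e\in G}\frac{A_e-\theta_e}{\sigma_e}$$

form an orthonormal basis of $\mathcal L_D$. This conditional basis is also used by Sohn and Wein (2025).

For the first claim, choose labels under which the conditional norm of $u$ is at most $\|u\|$. Since $p\ge1/n$, the Cauchy–Schwarz inequality gives

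$$|u|\le\|u\|\Big(\sum_G\phi_G^2\Big)^{1/2}\le Cn^{D/2+D(D-1)/4}\|u\|\le n^{D^2}\|u\|.$$

For the second claim, let $\nabla_Hu$ be $p^{|H|/2}$ times the partial derivative of the multilinear polynomial $u$ in the variables of $H$. Put $\kappa_H=\prod_{e\in H}(\sqrt p/\sigma_e)$, which is bounded, and let $\chi_H=\kappa_H\phi_H$. We have $\nabla_H\phi_G=\kappa_H\phi_{G\setminus H}$ if $H\subseteq G$, and $\nabla_H\phi_G=0$ otherwise. Therefore

$$\sum_H\|\nabla_Hu\|^2\le C\|u\|^2,\qquad\mathbb E\nabla_Hu=\langle u,\chi_H\rangle. \tag{A.4}$$

The function $\chi_H$ has bounded norm. Its only Hoeffding component is on the node set $V(H)$, because every proper subset of $V(H)$ omits an edge of $H$.

We claim that

$$\|u\|^2\le C\sum_H(\mathbb E\nabla_Hu)^2. \tag{A.5}$$

First let $q$ be a function of the entries inside a single set $S$ with $|S|\le D$. Expand it in the monomials $b_G=p^{-|G|/2}\prod_{e\in G}A_e$, which have bounded norms. The matrix

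$$\mathbb E\nabla_Hb_G=\mathbf 1\{H\subseteq G\}\,\mathbb Eb_{G\setminus H}$$

is triangular with unit diagonal, bounded entries and bounded dimension. Its inverse is bounded, so

$$\|q\|^2\le C\sum_{V(H)\subseteq S}\langle q,\chi_H\rangle^2.$$

Apply this to $q=\mathbb E(u_S\mid A_S^O)$, with all pairs observed, and put $\varepsilon_S=\|u_S-q\|$. The inner product $\langle u_S,\chi_H\rangle$ equals $\mathbb E\nabla_Hu$ if $V(H)=S$, and is zero otherwise. Hence

$$\|u_S\|^2\le C\sum_{V(H)=S}(\mathbb E\nabla_Hu)^2+C\varepsilon_S^2.$$

Lemma A.1 gives $\sum_{|S|\le D}\varepsilon_S^2\le C\|u\|^2/R$. Summing over $S$ and absorbing this term proves (A.5).

Finally, $\nabla_Hu\in\mathcal L_D$, so the definition of $\Delta_D$ gives

$$|\mathbb E\nabla_Hu|\le\|\nabla_Hu\|'+\Delta_D\big(\|\nabla_Hu\|+\|\nabla_Hu\|'\big).$$

Combining this with (A.5), and with (A.4) under both models, yields

$$\|u\|\le C\|u\|'+C\Delta_D\big(\|u\|+\|u\|'\big).$$

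If $c_0$ is small enough, it follows that $\|u\|\le C\|u\|'$. Exchanging the two models gives the reverse inequality. ∎
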